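# The Cost of a Bounded Penalty Parameter in the Method of Multipliers

Claude

*Autonomous unpublished manuscript*

The method of multipliers is valued because its penalty parameters need not tend to infinity and because it takes few unconstrained minimizations. This paper examines how far both properties can be guaranteed without convexity. The problems have any number of equality constraints, and the penalty function has a global saddle point for a parameter $\sigma_0$ and a multiplier of norm at most $R$. The methods are deterministic and use exact global minimization. If the parameters may not exceed $\sigma>\sigma_0$, then exactly $\lceil4/\varepsilon^2\rceil$ minimizations are needed in the worst case to reduce the constraint violation to $\varepsilon R/(\sigma-\sigma_0)$.

If the parameter is fixed at $\sigma$ and the dual gradient has Lipschitz constant $\kappa/(\sigma-\sigma_0)$, the number is of order $(\kappa/\varepsilon)^{1/2}$ for $1\le\kappa\le1/\varepsilon$. For larger $\kappa$ it is of order $\min\{\varepsilon^{-2},\varepsilon^{-1}\log^2\kappa\}$, to within a factor $\log^2(1/\varepsilon)$. The lower bounds use smooth problems with linear constraints, and allow the method to use derivatives of every order at the minimizers.

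## 1. Introduction

Hestenes (1969) and Powell (1969) proposed to solve

$$\text{minimize } F(x),\quad x\in R^n,\qquad\text{subject to } c(x)=0,\quad c:R^n\to R^m, \tag{1.1}$$

by repeated unconstrained minimization of

$$\psi(x,\lambda,S)=F(x)-\lambda^Tc(x)+\tfrac12c(x)^TSc(x), \tag{1.2}$$

with $\lambda$ replaced by $\lambda-Sc$ after each minimization. Fletcher (1975) treats this as a way of maximizing the dual function, and obtains rapid local convergence with $S$ fixed. For global convergence with $S$ fixed, he refers in his Section 4 to an inequality of Rockafellar (1973). He observes that it rests on convexity, and leaves open what survives for other problems. He also suggests that strategies for changing $S$ might profit from the values of the dual function. Both questions are taken up here.

The basic assumption is the global form of Fletcher's Theorem 1. Numbers $\sigma>\sigma_0\ge0$ and $R>0$ are given, and there exist a feasible $x^*$ and a $\lambda^*$ with $\|\lambda^*\|\le R$ such that

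$$\psi(x,\lambda^*,\sigma_0I)\ge F(x^*)\qquad\forall\,x. \tag{1.3}$$

Rockafellar (1974) gives conditions for such a saddle point to exist. Put $\tau=\sigma-\sigma_0$, and let $\mathcal P$ be the class of problems, of any dimensions, for which (1.3) holds and $\Psi(\lambda)=\min_x\psi(x,\lambda,\sigma I)$ is attained for all $\lambda$.

A *multiplier method* will mean any deterministic rule of the following kind. At step $k$ it chooses $\lambda^{(k)}$ and $S^{(k)}$, using everything it has learned so far. It is then given a global minimizer $x^{(k)}$ of (1.2), with the values and all existing derivatives of $F$ and $c$ at that point. Fletcher's Newton iteration is one example. The aim is to obtain, for some $k$,

$$\|c(x^{(k)})\|\le\varepsilon R/\tau. \tag{1.4}$$

This also controls the objective when the multipliers are bounded, since $F(x^{(k)})\le F(x^*)+\lambda^{(k)T}c(x^{(k)})$ whenever $S^{(k)}\ge0$.

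In Section 2 it is shown that, when $0\le S^{(k)}\le\sigma I$, the least number of minimizations which guarantees (1.4) on $\mathcal P$ is exactly $\lceil4/\varepsilon^2\rceil$. For convex problems $O(\varepsilon^{-1/2})$ are enough, so it is natural to ask what happens in between. For $\kappa\ge1$ let $\mathcal P_\kappa$ consist of those problems in $\mathcal P$ for which $\Psi$ is differentiable and

$$\Psi(\lambda')\ge\Psi(\lambda)+(\lambda'-\lambda)^T\nabla\Psi(\lambda)-\frac{\kappa}{2\tau}\|\lambda'-\lambda\|^2\qquad\forall\,\lambda,\lambda'. \tag{1.5}$$

Rockafellar's inequality is the case $\sigma_0=0$, $\kappa=1$. More generally, if $c$ is affine and $F+\frac12\sigma_1\|c\|^2$ is convex, where $\sigma_0\le\sigma_1<\sigma$, then (1.5) holds with $\kappa=(\sigma-\sigma_0)/(\sigma-\sigma_1)$.

Let $N(\varepsilon,\kappa)$ be the least number of minimizations, with $S=\sigma I$ throughout, which guarantees (1.4) on $\mathcal P_\kappa$. Sections 3 and 4 give the following bounds for $\varepsilon\le\frac12$, apart from absolute constants.

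| Range | Lower bound | Upper bound |
|---|---|---|
| $1\le\kappa\le1/\varepsilon$ | $(\kappa/\varepsilon)^{1/2}$ | $(\kappa/\varepsilon)^{1/2}$ |
| $\kappa\ge1/\varepsilon$ | $\min\{\varepsilon^{-2},\ \varepsilon^{-1}\log^2\kappa/\log^2(1/\varepsilon)\}$ | $\min\{\varepsilon^{-2},\ \varepsilon^{-1}\log^2\kappa\}$ |

Grapiglia & Yuan (2021) and Birgin & Martínez (2020) bound the number of outer iterations for nonconvex problems, but their algorithms may increase $\sigma$ without limit. Acceleration in the convex case goes back to Güler (1992), and Nemirovsky (1992) gives the lower bound $\varepsilon^{-1/2}$ for quadratics. A quadratic dual function satisfying (1.3) has $\kappa=1$, so quadratic examples cannot give more here.

The closest work is that of Goujaud, Taylor & Dieuleveut (2022) on convex functions with a quadratic upper bound about their minimizers, a property which (1.3) confers on $-\Psi$. They show that the best rate for *function values* after $N$ steps is of order $1/N$. The quantity in (1.4) is a *gradient* norm, which behaves differently. To my knowledge the exact bound with variable $S$, the lower bounds for $\mathcal P_\kappa$, and the upper bound containing $\log^2\kappa$ are new. The lower bounds use the resisting oracle idea of Nemirovsky & Yudin (1983), with local smoothing as in Guzmán & Nemirovski (2015).

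All norms are Euclidean or spectral, and $c^{(k)}=c(x^{(k)})$.

## 2. The Exact Bound without Convexity

Let $x$ minimize $\psi(\cdot,\lambda,\sigma I)$ and let $c=c(x)$. Then (1.3) gives

$$F(x^*)\ge\psi(x,\lambda,\sigma I)\ge F(x^*)-(\lambda-\lambda^*)^Tc+\tfrac12\tau\|c\|^2,$$

and hence

$$(\lambda-\lambda^*)^Tc\ge\tfrac12\tau\|c\|^2. \tag{2.1}$$

This will provide the upper bound. For the examples a smooth substitute for the maximum is needed. Let $\xi_0,\xi_1,\dots$ be independent random variables with mean $\bar\xi$ and a common $C^\infty$ density, bounded by 2 and supported in $[-1,0]$. For $\eta>0$ define

$$M_\eta(a_0,\dots,a_J)=E\max_j\,(a_j+\eta\xi_j).$$

**Lemma 1.** (i) *$M_\eta$ is convex and $C^\infty$, commutes with adding a constant to all arguments, and lies between $\max a_j-\eta$ and $\max a_j$.*

(ii) *An argument which is more than $\eta$ below the largest can be deleted without changing $M_\eta$ locally.*

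(iii) *$\nabla M_\eta$ is a probability vector, and $\|\nabla^2M_\eta\|\le4/\eta$.*

(iv) *$M_\eta\ge a_0+\eta\bar\xi$. If $a_0\le s$ and $a_j\le s-\eta$ for all $j\ge1$, then $M_\eta\le s+\eta\bar\xi$.*

*Proof.* $M_\eta$ is the convolution of the maximum with a smooth kernel, and only (iii) needs comment. The derivative $\partial M_\eta/\partial a_j$ is the probability that index $j$ attains the maximum. Conditioning on the other variables shows that the diagonal elements of the hessian lie in $[0,2/\eta]$. The other elements are nonpositive and each row sums to zero, so Gershgorin's theorem applies. □

**Theorem 1.** (i) *On any problem in $\mathcal P$ the iteration*

$$S=\sigma I,\qquad\lambda^{(1)}=0,\qquad\lambda^{(k+1)}=\lambda^{(k)}-\tfrac12\tau c^{(k)} \tag{2.2}$$

*achieves (1.4) within $\lceil4/\varepsilon^2\rceil$ minimizations.*

(ii) *Let $1\le N<4/\varepsilon^2$, and take any multiplier method which uses symmetric matrices $0\le S^{(k)}\le\sigma I$. Then there is a problem in $\mathcal P$, with $F\in C^\infty$ and $N$ independent linear constraints, on which (1.4) fails for all $k\le N$.*

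*Proof.* Part (i) is a standard argument, familiar from the perceptron (Novikoff, 1962). By (2.1),

$$\|\lambda-sc-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-s(\tau-s)\|c\|^2\qquad(s>0). \tag{2.3}$$

Taking $s=\tau/2$ and summing gives $\sum_k\|c^{(k)}\|^2\le4R^2/\tau^2$.

For (ii), choose $\gamma$ with $\varepsilon R/\tau<\gamma<2R/(\tau\sqrt N)$. Then $a=R/(\gamma\sqrt N)$ exceeds $\tau/2$, so there is an $\eta>0$ with $(N+3)\eta\le(a-\tau/2)\gamma^2$. A large number $T$ is also fixed in advance. Every requirement placed on $T$ below depends only on these constants.

Let $n=m=N$ and $c(x)=x$. Orthogonal vectors $u_1,\dots,u_N$ of length $\gamma$ will be chosen one at each step. Put $\lambda^*=-a\sum_ju_j$, so that $\|\lambda^*\|=R$, and define

$$q_0(x)=\lambda^{*T}x+T\|x\|^2,\qquad q_j(x)=\tfrac12T\|x-u_j\|^2-\tfrac12\sigma\gamma^2-(N+2-j)\eta\quad(j\ge1),$$

$$F=-M_{\eta/3}(-q_0,\dots,-q_N).$$

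Thus $\min q_j\le F\le\min q_j+\eta/3$. Let $F_k$ be defined in the same way from $q_1,\dots,q_k$ alone.

First (1.3) is verified, with $x^*=0$. Let $p(x)=\lambda^{*T}x-\frac12\sigma_0\|x\|^2$. Then $q_0\ge p$, with equality at 0. By concavity $p(x)\le p(u_j)+(R+\sigma_0\gamma)\|x-u_j\|$, so for $j\ge1$ and large $T$

$$q_j-p\ge(a-\tfrac12\tau)\gamma^2-(N+1)\eta-(R+\sigma_0\gamma)^2/(2T)\ge\eta.$$

By Lemma 1(iv), $F-p$ is least at 0, which is (1.3).

Now suppose that the method chooses $\lambda,S$ at step $k$. With $P=T(TI+S)^{-1}$, let

$$W(u)=\min_x\{\tfrac12T\|x-u\|^2-\lambda^Tx+\tfrac12x^TSx\}=W(0)-\lambda^TPu+\tfrac12u^TSPu. \tag{2.4}$$

The minimum is attained at $x=P(u+\lambda/T)$, and $0\le SP\le\sigma I$. Choose $u_k$ to minimize $W$ over the vectors of length $\gamma$ which are orthogonal to $u_1,\dots,u_{k-1}$, and answer the method as if the objective were $F_k$. Since both signs of $u_k$ are available, $W(u_k)\le W(0)+\frac12\sigma\gamma^2$.

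It must be shown that this answer is correct for $F$. Let $\psi_j=q_j-\lambda^Tx+\frac12x^TSx$ and $w_j=\min\psi_j$. Then $w_k\le W(0)-2\eta$. The choice of $u_k$ gives $w_j\ge w_k+\eta$ for $j>k$. The same holds for $j=0$ when $T$ is large, because $q_0\ge\frac12T\|x\|^2-R^2/(2T)$.

Let $x$ be a global minimizer of the penalty function for either $F$ or $F_k$. Then

$$\psi_j(x)\le\min_iw_i+\eta/3 \tag{2.5}$$

for some $j$, and necessarily $1\le j\le k$. At $x$ the functions $q_0,q_{k+1},\dots,q_N$ therefore exceed $q_j$ by at least $2\eta/3$, so $F=F_k$ near $x$. Hence the two penalty functions have the same global minimizers and supply the same information.

Finally, (2.5) and the strong convexity of $\psi_j$ give $\|x-P(u_j+\lambda/T)\|^2\le2\eta/(3T)$. Also $w_j<W(0)$, so (2.4) gives $\lambda^TPu_j\ge-\frac12\sigma\gamma^2-(N+1)\eta$. Therefore

$$\gamma\|x\|\ge u_j^Tx\ge\frac{T\gamma^2}{T+\sigma}-\frac{\frac12\sigma\gamma^2+(N+1)\eta}{T}-\gamma\Big(\frac{2\eta}{3T}\Big)^{1/2}.$$

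The right hand side tends to $\gamma^2$ as $T\to\infty$, so $\|x\|>\varepsilon R/\tau$ for large $T$. □

Equivalently, a violation of at most $\delta$ can be guaranteed within $N$ minimizations if and only if

$$\sigma\ge\sigma_0+\frac{2R}{\delta\sqrt N}. \tag{2.6}$$

The case $N=1$ is the classical penalty method. Changing the multipliers thus saves exactly a factor $\sqrt N$ in $\sigma-\sigma_0$.

## 3. Strategies for Changing λ when the Dual is Smooth

For a problem in $\mathcal P_\kappa$ put $f(y)=-\tau\Psi(Ry)/R^2$, $g=\nabla f$ and $y^*=\lambda^*/R$. Then $f$ is convex, $g$ has Lipschitz constant $\kappa$, and one minimization gives $g(y)=\tau c/R$. The aim (1.4) becomes $\|g\|\le\varepsilon$, and (2.1) becomes

$$g(y)^T(y-y^*)\ge\tfrac12\|g(y)\|^2,\qquad\|y^*\|\le1. \tag{3.1}$$

The strategy is to solve proximal problems whose parameter is repeatedly halved, in the spirit of the recursive regularization of Allen-Zhu (2018) and Foster *et al.* (2019). Two facts make it efficient. Each problem can be solved at a cost independent of $\kappa$, and the errors made in successive problems add only in their squares.

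**Lemma 2.** *Let $0<\delta\le\varepsilon\le\frac12$ and $0<t\le1/\varepsilon$. Given $z$, let $p$ minimize $f(y)+\|y-z\|^2/(2t)$, and suppose that $\|g(p)\|\le2\varepsilon$ and $\|p-y^*\|\le2$. Then a point within $\delta t$ of $p$ can be found with $O(\varepsilon/\delta^2)$ evaluations of $g$.*

*Proof.* For $0<\omega\le\varepsilon$ consider the step

$$y^+=y-\tfrac13\omega\,(t\,g(y)+y-z). \tag{3.2}$$

Write $g=g(y)$, $h=g(p)=(z-p)/t$, $v=p-y^*$, $w=(y-p)/t$ and $r=w+\omega v$. Then $r^+=r-\frac13\omega d$, where $d=g+w-h$.

Now $r=(1-\omega t)w+\omega(y-y^*)$ and $\omega t\le1$. Monotonicity of the gradient and (3.1) therefore give $g^Tr\ge(1-\omega t)h^Tw+\frac12\omega\|g\|^2$. Since $\|v-th\|\le4$, it follows that

$$\begin{aligned}d^Tr&\ge\tfrac12\omega\|g\|^2+\|w\|^2+\omega w^T(v-th)-\omega h^Tv\\&\ge\tfrac12\omega\|g\|^2+\tfrac34\|w\|^2-16\omega^2-4\omega\varepsilon.\end{aligned}$$

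Also $\|d\|^2\le3(\|g\|^2+\|w\|^2+4\varepsilon^2)$. On expanding $\|r^+\|^2$ the terms in $\|g\|^2$ cancel. Using $\|w\|^2\ge\frac12\|r\|^2-4\omega^2$, there remains

$$\|r^+\|^2\le\|r\|^2-\tfrac13\omega(\|w\|^2-32\omega^2-10\omega\varepsilon)\le(1-\tfrac16\omega)\|r\|^2+\tfrac16\omega\cdot92\,\omega\varepsilon.$$

Because $\|r-w\|\le2\omega$, a run of $\lceil24/\omega\rceil$ steps which starts from $w_0$ ends with

$$\|w\|\le2\omega+\mathrm e^{-2}(\|w_0\|+2\omega)+(92\,\omega\varepsilon)^{1/2}\le\tfrac17\|w_0\|+12(\omega\varepsilon)^{1/2}.$$

Start at $y=z$, where $\|w\|\le2\varepsilon$, and make successive runs with $\omega=4^{-i}\varepsilon$, $i=0,1,\dots$. By induction $\|w\|\le17\cdot2^{-i}\varepsilon$ after run $i$. Stop when this bound is at most $\delta$. The total number of steps is $O(4^i/\varepsilon)=O(\varepsilon/\delta^2)$. □

**Theorem 2.** *There is an absolute constant $C_1$ such that, for $0<\varepsilon\le\frac12$ and $\kappa\ge1$,*

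$$N(\varepsilon,\kappa)\le C_1\min\{\varepsilon^{-2},\ \varepsilon^{-1}\log^2(\kappa/\varepsilon),\ (\kappa/\varepsilon)^{1/2}\}.$$

*Proof.* The first bound is Theorem 1(i). The third is known (Nesterov *et al.*, 2021). For a convex function with $\kappa$-Lipschitz gradient, $k$ steps of the method of Nesterov (1983) from 0 give $f-f(y^*)=O(\kappa\|y^*\|^2/k^2)$. From a point where this difference is $\Delta$, $k$ steps of the method of Kim & Fessler (2021) give $\|g\|^2=O(\kappa\Delta/k^2)$. Together they give $\|g\|=O(\kappa/k^2)$.

For the second bound put

$$K=\lceil\log_2(\kappa/\varepsilon)\rceil,\qquad\delta=\varepsilon/(2\sqrt K),\qquad t_i=2^{-i}/\varepsilon,\qquad z_0=0.$$

Let $p_i$ be the proximal point for $z_i,t_i$, and let $h_i=g(p_i)$. For $i=0,\dots,K-1$ use Lemma 2 to find $z_{i+1}$ within $\delta t_i$ of $p_i$. Its hypotheses are checked by induction.

Proximal maps are firmly nonexpansive and fix $y^*$. Hence $\|h_0\|\le\varepsilon$, and

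$$\|p_i-y^*\|\le1+\delta\sum_jt_j\le2.$$

Write $z_{i+1}=p_i+t_{i+1}s_i$, so that $\|s_i\|\le2\delta$ and $p_{i+1}-p_i=t_{i+1}(s_i-h_{i+1})$. With $D=h_{i+1}-h_i$, monotonicity gives $D^Th_{i+1}\le D^Ts_i$. Therefore

$$\|h_{i+1}\|^2-\|h_i\|^2=2D^Th_{i+1}-\|D\|^2\le2D^Ts_i-\|D\|^2\le4\delta^2.$$

Thus $\|h_i\|^2\le\varepsilon^2+4K\delta^2=2\varepsilon^2$, which completes the induction.

At the end $\|g(z_K)\|\le\|h_{K-1}\|+\kappa\delta t_{K-1}\le3\varepsilon$, and the cost is $O(K\varepsilon/\delta^2)=O(K^2/\varepsilon)$. It remains to replace $\varepsilon$ by $\varepsilon/3$. □

## 4. Lower Bounds when the Dual is Smooth

The examples are built from affine functions of $\lambda$, which the next lemma turns into a smooth dual function.

**Lemma 3.** *Given positive $\Gamma,H,R_0,\eta$, the following holds for all sufficiently small $\mu>0$. Let $\ell_j(\lambda)=u_j^T\lambda+\beta_j$, $1\le j\le J$, where $|\beta_j|\le H$ and the matrix with rows $u_j^T$ has norm at most $\Gamma$. Let $\|\lambda^*\|\le R_0$ and*

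$$\ell_j(\lambda^*)+\tfrac12\|u_j\|^2\le-2\eta,\qquad1\le j\le J. \tag{4.1}$$

*Put $\ell_0=\mu\|\lambda^*\|^2-\frac12\mu\|\lambda+\lambda^*\|^2$ and*

$$f(\lambda)=\mu\|\lambda\|^2+M_\eta(\ell_0,\ell_1,\dots,\ell_J). \tag{4.2}$$

*Then $\mu I\le\nabla^2f\le(41\Gamma^2/\eta)I$ and $0\le f(\lambda)-f(\lambda^*)\le\frac12\|\lambda-\lambda^*\|^2$.*

*Proof.* Write $f=M_\eta(a_0,\dots,a_J)$, where $a_j=\ell_j+\mu\|\lambda\|^2$, and put $s=\frac12\|\lambda-\lambda^*\|^2$. Then $a_0=\mu s$. For $j\ge1$ and small $\mu$,

$$a_j-s\le\ell_j(\lambda^*)+\frac{\|u_j\|^2}{2(1-4\mu)}+2\mu R_0^2\le-\eta.$$

Lemma 1(iv) gives the bounds on $f$.

The hessian of $f$ is the sum of a matrix between $\mu I$ and $2\mu I$ and the matrix $U^T(\nabla^2M_\eta)U$, where $U$ has rows $\nabla\ell_j^T$, $0\le j\le J$. By Lemma 1(ii), row 0 contributes only if $\ell_0\ge\ell_j-\eta$ for all $j$. In that case $\zeta=\|\lambda+\lambda^*\|$ satisfies

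$$\tfrac12\mu\zeta^2\le\Gamma\zeta+\Gamma R_0+H+\eta+\mu R_0^2,$$

so that $\|\nabla\ell_0\|=\mu\zeta\le3\Gamma$ for small $\mu$. The contributing rows thus form a matrix of squared norm at most $10\Gamma^2$, and Lemma 1(iii) applies. □

Such an $f$ comes from a problem of the required kind. Let $\hat f(\lambda)=R^2f(R_0\lambda/R)/(\tau R_0^2)$ and define

$$c(x)=x,\qquad F(x)=\sup_\lambda\{\lambda^Tx-\hat f(\lambda)\}-\tfrac12\sigma\|x\|^2. \tag{4.3}$$

By Legendre duality $F\in C^\infty$, the function $\psi(\cdot,\lambda,\sigma I)$ is strongly convex with minimizer $\nabla\hat f(\lambda)$, and $\Psi=-\hat f$. Conjugating the quadratic upper bound on $\hat f$ gives (1.3). The problem is therefore in $\mathcal P_\kappa$ if $41\Gamma^2/\eta\le\kappa$.

The value and derivatives of $F$ at the minimizer are determined by $\lambda$ and by those of $\hat f$ at $\lambda$. So, after rescaling, a method with $S=\sigma I$ learns only the value and derivatives of $f$ at the points it chooses, and (1.4) reads $\|\nabla f\|\le\varepsilon R_0$.

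A method can make the gradient of (4.2) small by finding a point where many of the $\ell_j$ are nearly equal, so that their slopes are averaged. The construction below covers each short average by a slightly higher function with a component in a new direction. This is repeated through $K$ levels. The accumulated slope permits a new component of size $l$ at level $l$ without violating (4.1), and the sum $1+\dots+K$ accounts for the square of the logarithm.

**Lemma 4.** *Let $N\ge2$ and $K\ge1$ be integers, let $\kappa\ge1$, and put $A=82N(20N^3)^{K-1}/\kappa$. For any multiplier method with $S=\sigma I$ there is a problem (4.3) in $\mathcal P_\kappa$, with $m=2N$, such that*

$$\frac\tau R\,\|c^{(k)}\|\ge\frac1{(4A+2)\,(28N+4N^2/K^4)^{1/2}},\qquad k=1,\dots,N. \tag{4.4}$$

*Proof.* Put

$$h_l=\frac AN(4N^2)^{1-l},\qquad r_{l,k}=2(N+1-k)h_l,\qquad\rho_{l,k}=\frac l2\Big(1-\frac k{2N}\Big),\qquad\eta=\tfrac12h_K.$$

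For $1\le k\le N$ these satisfy

$$2h_l\le r_{l,k}\le2Nh_l=h_{l-1}/(2N),\qquad l/4\le\rho_{l,k}\le l/2. \tag{4.5}$$

*The construction.* Affine functions on $R^{2N}$, called *pieces*, are created as the method runs, and each has a level between 0 and $K$. Initially there is only the zero function, of level 0. A *$k$-base of level $l$* is a convex combination of pieces of level $l$, created before step $k$, whose slope has norm at most $\rho_{l,k}$.

When the method chooses $\lambda^{(k)}$, take a unit vector $e_k$ orthogonal to $\lambda^{(1)},\dots,\lambda^{(k)}$ and $e_1,\dots,e_{k-1}$. Maximize $b(\lambda^{(k)})+r_{l,k}$ over $1\le l\le K$ and all $k$-bases $b$ of level $l-1$. If the maximum is less than the value of some existing piece at $\lambda^{(k)}$, do nothing. Otherwise use a maximizing pair to create the piece

$$b(\lambda)+l\,e_k^T\lambda+r_{l,k}+h_l \tag{4.6}$$

of level $l$. By induction, the slope of a piece of level $l$ is a nonnegative combination of the $e_j$, with coefficients summing to $l(l+1)/2$. Its squared norm is at most $\frac54l^2$, and the value of the piece at 0 lies in $[0,3A]$.

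Let $V_k$ be the largest value at $\lambda^{(k)}$ of the pieces which exist after step $k$, and call $V_k-b(\lambda^{(k)})$ the *deficit* of an affine function $b$. Two properties are immediate.

(a) Every $k$-base of level $l-1$, where $l\le K$, has deficit at least $r_{l,k}$.

(b) If a piece of level $l$ is created at step $k$, then every older piece has deficit at least $h_l$.

*Later pieces stay hidden.* The main point is the following.

(c) A piece of level $l$ created at a step $j>k$ has deficit at least $h_l$ at $\lambda^{(k)}$.

This is proved by induction on $j$. Let $b$ be the base of the piece. Since $e_j^T\lambda^{(k)}=0$ and $r_{l,j}+h_l\le r_{l,k}-h_l$, it is enough to show that $b$ has deficit at least $r_{l,k}$. For $l=1$ this is (a). For $l\ge2$ all pieces in $b$ have nonnegative deficit, and those created after step $k$ have deficit at least $h_{l-1}$.

Suppose that a piece of level $l-1$ was created at step $k$. Its weight in $b$ is at most $\frac12$, because its $e_k$ coefficient is $l-1$ and the slope of $b$ has norm at most $(l-1)/2$. All other pieces in $b$ have deficit at least $h_{l-1}$, by (b) and the induction hypothesis. So $b$ has deficit at least $h_{l-1}/2\ge r_{l,k}$.

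Otherwise let $\alpha$ be the weight in $b$ of the pieces created after step $k$. If $\alpha\ge1/(2N)$, the deficit is at least $h_{l-1}/(2N)\ge r_{l,k}$. If $\alpha<1/(2N)$, delete these pieces and renormalize the weights. As all coefficients are nonnegative, the resulting slope has norm at most

$$\rho_{l-1,j}/(1-\alpha)\le\rho_{l-1,k}.$$

The result is thus a $k$-base, with deficit at least $r_{l,k}$ by (a). The deleted pieces have at least this deficit too, and (c) follows.

*The problem.* Let $\ell_1,\dots,\ell_J$ be the pieces of positive level after $N$ steps, and put

$$\lambda^*=-(4A+2)\sum_{k=1}^Ne_k,\qquad R_0=(4A+2)\sqrt N.$$

For a piece of level $l$ the left hand side of (4.1) is at most

$$3A-(2A+1)l(l+1)+\tfrac58l^2\le-A\le-2\eta.$$

One may take $\Gamma^2=(5N)^{K-1}$, since the slopes are orthonormal if $K=1$, and $\frac54NK^2\le(5N)^{K-1}$ otherwise. Then $41\Gamma^2/\eta=\kappa$. The numbers $\Gamma$, $R_0$, $\eta$ and $H=3A$ are known before the method starts, so $\mu$ can be fixed in advance, small enough for Lemma 3 and with $\mu R_0^2<\eta$.

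By (a), $V_k\ge2h_1\ge4\eta$, whereas $\ell_0<\eta$. Together with (c) and Lemma 1(ii), this shows that $\ell_0$ and all pieces created after step $k$ can be deleted from (4.2) near $\lambda^{(k)}$. The method can therefore be answered correctly at step $k$ from the pieces then in existence.

*The gradient.* By Lemma 1, $\nabla f(\lambda^{(k)})=u+2\mu\lambda^{(k)}$, where $u$ is a convex combination of the slopes of pieces with deficit at most $\eta$. If a piece was created at step $k$, then $u$ is its slope by (b), and $\|u\|\ge1$.

Otherwise group the pieces by level, so that $u=\sum_l\theta_lv_l$ with $\theta_l>0$ and $\sum\theta_l=1$. For $l<K$ the combination with slope $v_l$ has deficit at most $\eta<r_{l+1,k}$. By (a) it is not a $k$-base, so $\|v_l\|>l/4$. For $l=K$ the sum of the coefficients gives $\|v_K\|\ge K^2/(2\sqrt N)$. The $v_l$ have nonnegative inner products, so by the Cauchy–Schwarz inequality

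$$\|u\|^2\ge\sum_l\theta_l^2\|v_l\|^2\ge\Big(\sum_l\|v_l\|^{-2}\Big)^{-1}\ge(27+4N/K^4)^{-1}.$$

In both cases the pieces concerned are positive at $\lambda^{(k)}$, so $u^T\lambda^{(k)}\ge-3A$. Hence

$$\|\nabla f(\lambda^{(k)})\|^2\ge\|u\|^2-12\mu A\ge(28+4N/K^4)^{-1},$$

provided that $\mu$ was taken small enough. Taking square roots and dividing by $R_0$ gives (4.4). □

**Theorem 3.** *There is an absolute constant $C_2>0$ such that, for $0<\varepsilon\le\frac12$,*

$$N(\varepsilon,\kappa)\ge\begin{cases}C_2\,(\kappa/\varepsilon)^{1/2}&\text{if }1\le\kappa\le1/\varepsilon,\\[4pt]C_2\min\Big\{\dfrac1{\varepsilon^{2}},\ \dfrac1\varepsilon\Big(\dfrac{\log\kappa}{\log(1/\varepsilon)}\Big)^2\Big\}&\text{if }\kappa\ge1/\varepsilon.\end{cases}$$

*This remains true if $F$ is required to be $C^\infty$, the constraints linear and independent, and $\psi(\cdot,\lambda,\sigma I)$ strongly convex.*

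*Proof.* Since $N(\varepsilon,\kappa)\ge1$, it is enough to show that the right hand side of (4.4) exceeds $\varepsilon$ whenever $N\ge2$ is at most a sufficiently small absolute multiple of the stated expression.

With $K=1$ that side is at least a constant times $1/(N+N^2/\kappa)$. This proves the first case. It also proves the second when $L=\log\kappa/\log(1/\varepsilon)$ is less than 11.

If $L\ge11$, take $K=\lfloor L/11\rfloor\ge L/22$. For $N\le\varepsilon^{-2}$ both $82N$ and $20N^3$ are at most $\varepsilon^{-11}$, so $A\le\varepsilon^{-11K}/\kappa\le1$. The right hand side of (4.4) is then at least a constant times $1/(\sqrt N+N/L^2)$, as required. □

Lemma 3 also shows that the damping in (2.2) is needed. By (2.3), any fixed step $0<s<\tau$ gives $c^{(k)}\to0$ on all of $\mathcal P$.

**Theorem 4.** *For every $s>\tau$ there is a problem (4.3) in $\mathcal P$, with $m=1$, on which the iteration $\lambda^{(k+1)}=\lambda^{(k)}-sc^{(k)}$, $S=\sigma I$, has a cycle of length two.*

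*Proof.* Choose $\eta$ with $1+8\eta<s/\tau$, and apply Lemma 3 with $\lambda^*=0$ and $\ell_{1,2}=\pm\lambda-\frac12-2\eta$. After rescaling, the iteration is $\lambda\mapsto\lambda-(s/\tau)f'(\lambda)$. The function $f'$ is odd, equals $\mu\lambda$ near 0, and exceeds 1 at $\frac12+4\eta$. So for small $\mu$ there is a $\bar\lambda>0$ with $(s/\tau)f'(\bar\lambda)=2\bar\lambda$, and the iteration exchanges $\bar\lambda$ and $-\bar\lambda$. □

The Powell/Hestenes step is $s=\sigma$, which exceeds $\tau$ whenever $\sigma_0>0$. Locally this step succeeds once $\sigma$ is more than twice the local threshold (Bertsekas, 1982). Globally, no multiple of $\sigma_0$ is enough.

## 5. Discussion

Fletcher's questions can now be answered in the worst case sense. Under (1.3), the constraint violation can be driven to zero with fixed $S$ and without convexity, provided that the step is damped. The guaranteed rate falls from $N^{-2}$ to $N^{-1/2}$. Newton corrections, separate penalty parameters not exceeding $\sigma$, and values of the dual function cannot improve even the constant in (2.6). Nor is the slow rate due to competing local minima, because by Theorem 3 it also occurs when every penalty function is strongly convex.

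The examples have $c(x)=x$, so their solutions could be read off from the constraints. This is easily prevented. Add a variable $y$, and add $(y-\chi(x))^2$ to $F$, where $\chi$ is smooth and vanishes for $\|x\|\ge\varepsilon R/\tau$. The dual function is unchanged and the second order sufficient conditions hold. The information supplied to the method does not depend on $\chi$, while the solution $(0,\chi(0))$ has an arbitrary last component. No final extrapolation can therefore locate it.

The lower bounds use a number of constraints proportional to $N$, and some such condition is necessary. If (1.4) fails at $\lambda^{(k)}$, then (2.1) gives a halfspace, with $\lambda^{(k)}$ on its boundary, which contains the ball of radius $\varepsilon R/2$ about $\lambda^*$. The centre of gravity method therefore needs only $O(m\log(1/\varepsilon))$ minimizations for $\varepsilon\le\frac12$. There is also no conflict with the local theory, which describes a fixed problem once $\lambda$ is close to $\lambda^*$.

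Some questions remain open. Theorems 2 and 3 agree to within a constant when $\kappa\le1/\varepsilon$ and when $\log\kappa\ge\varepsilon^{-1/2}\log(1/\varepsilon)$. Between these ranges they can differ by a factor of order $\log^2(1/\varepsilon)$, and I do not know which is nearer the truth. Theorem 3 is proved only for fixed $S$, and randomized methods have not been considered.
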